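# Undecidability of the Degeneracy Onset in Quantum Codes Concatenated on Qubit Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-concatenated stabilizer code is specified by one finite seed, yet the seed need not reveal whether degeneracy matters to its decoder. We consider code-capacity Pauli noise $t(x,y,z)$, with $x,y,z>0$ and $t\to0$ at each fixed concatenation depth. We ask for which directions maximum-probability (MP) and degenerate maximum-likelihood (MLD) decoding already disagree at half the distance. For the five-qubit seed, every nondepolarizing direction has this property at all sufficiently large depths. For seeds that encode a qubit pair into qubit pairs, a true phase boundary can survive, and it can be uncomputable: the finite critical biases above one are exactly the left-computable real numbers above one. For such seeds, at any fixed nondepolarizing direction, no algorithm decides whether the half-distance split occurs at every depth $\ell\ge2$. No sound system of finite certificates therefore covers all true cases. Nor can an algorithm separate families whose limiting MP-to-MLD failure ratio equals one at every depth from families in which it grows at least doubly exponentially with depth. For one-qubit seeds we prove a weaker obstruction, a reduction from reachability for continuous piecewise affine interval maps.

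## I. Introduction

An exactly solvable recursion can still have an unpredictable outcome. Concatenated quantum codes are the standard example of exact solvability in decoding. Logical sector probabilities pass from one level to the next by a finite rule [1–4], although optimal decoding of general stabilizer codes is #P-hard [5]. One might therefore expect their behavior at very low noise to follow from a finite analysis of the seed.

Zhao and Yan [6] introduced a sharp test of this expectation. MP decoding returns the logical class of a most probable error, and MLD returns a class of greatest total probability. Let each qubit suffer $X,Y,Z$ independently with probabilities $t(x,y,z)$, where $x,y,z>0$ and $x+y+z=1$. A syndrome *splits* the decoders if their sets of optimal classes are disjoint for all small $t$. The onset $m$ is the least weight of an error with such a syndrome. For a code of distance $d$,

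$$m=\lceil d/2\rceil+r,\qquad r\ge0,\tag{1}$$

and $r$ is the rigidity depth. When $r\ge1$, MP with optimal tie resolution matches the MLD failure rate to leading order.

For two self-concatenated families, Ref. [6] proves $r=0$ at all depths beyond the first by means of finite invariant-cone certificates. For the five-qubit code the certified region is

$$y>z>x,\qquad xy^2<z^3,\qquad x^2+y^2<2yz.\tag{2}$$

These regions are sufficient conditions. Here we ask where the true boundaries lie, and whether a finite certificate can always find them.

For the five-qubit code, the boundary in Eq. (2) disappears at large depth. The situation changes when concatenation acts on qubit pairs, as in block concatenation [7] and Knill's $C_6$ construction [8]. A single seed can then have a sharp boundary at an uncomputable bias, and half-distance saturation at all depths is undecidable. We obtain the latter result at any fixed direction other than $x=y=z$, so it requires no tuning of the noise.

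Undecidability is known for spectral gaps, phase diagrams and renormalization flows of lattice Hamiltonians [9–11], and for information storage in noisy circuits [12]. The closest result in form is the Hamiltonian of Purcell, Li and Cubitt [13], whose single transition lies at Chaitin's constant. Describing all possible values of an invariant by one-sided computability follows Hochman and Meyerovitch [14]. The closest technique is that of Balaji et al. [15], who simulate counter programs by iterating $(\max,+)$ recursions and remove subtraction with an offset due to Allender, Krebs and McKenzie [16]. We use that offset idea. The new steps are to realize such a recursion in one stabilizer code, to determine all of its competing half-distance errors, and to let the computation control their entropy.

Sec. II defines the families and the critical bias. Sec. III describes the mechanisms, Sec. IV gives the consequences for certificates and failure rates, and Sec. V discusses what remains open. The Supplemental Material contains all proofs. None is computer assisted.

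## II. Concatenated families and the critical bias

A *register* consists of $b$ qubits, with $b=1$ or $2$. A *seed* is a $[[bn,b]]$ stabilizer code whose qubits are grouped into $n$ registers, together with a choice of logical Pauli operators. We call it a *pair seed* when $b=2$. The code $Q_0$ is one bare register, and $Q_{\ell+1}$ is the seed with every register encoded in $Q_\ell$. Noise and weights always refer to individual physical qubits. We write $d_\ell$ and $r_\ell$ for the distance and rigidity depth of $Q_\ell$.

Let $w_\ell(P)$ be the minimum weight of a representative of the logical Pauli $P$. Then

$$w_{\ell+1}(P)=\min_U\sum_{k=1}^n w_\ell(U_k),\tag{3}$$

where $U$ runs over the seed representatives of $P$.

We measure anisotropy by

$$\kappa=\max(x/z,\,z/x),\qquad \theta=\kappa^2 .$$

The *critical bias* $\kappa_c$ of a seed is the supremum of $\kappa$ over all directions for which $r_\ell=0$ at some depth.

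A half-distance split requires an imbalance of entropy. For even distance, the competing errors are the two halves of a minimum logical operator. One half must be more probable, while the other must have enough equivalent alternatives to overcome that disadvantage. The boundary thus depends on how much entropy one half can collect.

## III. Mechanisms of the onset at large depth

### A. Replicated entropy in the five-qubit family

A minimum logical of the five-qubit family passes through $3^{\ell-1}$ innermost blocks. In each block, the choice of syndrome changes the entropy by a fixed amount. Assigning many blocks in favor of one class produces an arbitrarily large imbalance. Other blocks can then be exchanged between the classes until the most probable error narrowly favors the opposite class. Sec. S2 proves that

$$r_\ell=0\ \text{ for all large }\ell\quad\Longleftrightarrow\quad (x,y,z)\ne(\tfrac13,\tfrac13,\tfrac13).\tag{4}$$

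The required depth depends on the direction.

### B. Computation in the weight recursion

Equation (3) is a minimum of linear forms with nonnegative integer coefficients. Sec. S3 proves a partial converse: any list of such forms with comparable values and sufficiently fast growth is realized by a seed. Each form is carried by one planted logical operator, and the remaining stabilizers make all other representatives too heavy to matter.

A qubit pair has enough logical classes to store a two-counter machine. Its state and counters appear as small differences between exponentially growing weights, and each concatenation level executes one instruction. An exact tie between two forms creates alternative minimum representatives. The program therefore decides when entropy enters the code.

### C. Confined entropy and an uncomputable boundary

Entropy can stay bounded if it is confined to one branch of the concatenation tree. In our construction, each tie on that branch multiplies the ratio of total to peak probability by $1+\theta^{-e}$, where the program chooses $e$. Unequal peaks differ by a factor of at least $\theta$. For $\theta>1$, a half-distance split occurs at some depth exactly when

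$$\prod_j\bigl(1+\theta^{-e_j}\bigr)>\theta.\tag{5}$$

A real number is *left-computable* if it is the limit of a computable increasing sequence of rationals. For every such $\kappa_*>1$, Sec. S5 constructs a pair seed with

$$\begin{aligned}r_\ell&=0\ \text{ for all large }\ell&&\text{if }1<\kappa<\kappa_*,\\ r_\ell&\ge1\ \text{ for all }\ell\ge1&&\text{otherwise.}\end{aligned}\tag{6}$$

This classifies every direction in the open simplex. Conversely, every finite critical bias is left-computable. Taking $\kappa_*=1+\Omega$, with $\Omega$ Chaitin's halting probability [17], gives one finite stabilizer code whose boundary no algorithm can approximate to arbitrary prescribed accuracy.

## IV. Operational gain and the limits of finite certificates

Give MP its best tie rule, and define the low-noise gain of MLD on $Q_\ell$ by

$$\Gamma_\ell=\lim_{t\to0}P^{\rm MP}_{\rm fail}/P^{\rm MLD}_{\rm fail}.\tag{7}$$

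Fix a nondepolarizing direction and an integer $R\ge1$. From any Turing machine, Sec. S6 computes two pair seeds with the behavior in Table I.

**Table I.** The two halting constructions. The constant $c>0$ depends on the seed.

| Seed | Machine runs forever | Machine halts |
|---|---|---|
| A | $r_\ell=0$ for all $\ell\ge2$ | $r_\ell\ge R$ for all large $\ell$ |
| B | $r_\ell\ge R$ and $\Gamma_\ell=1$ for all $\ell\ge1$ | $r_\ell=0$ and $\Gamma_\ell\ge\exp(c2^\ell)$ for all large $\ell$ |

Seed A concerns the kind of statement certified in Ref. [6]. Suppose every true instance of "$r_\ell=0$ for all $\ell\ge2$" for a pair seed had a finite certificate in some sound, mechanically checkable system. Searching for a certificate while running the machine would then decide halting. Invariant cones remain a valid sufficient criterion, but no extension of them is complete for pair seeds.

Seed B shows that the obstruction affects performance. No algorithm distinguishes a family in which degeneracy never improves the leading failure rate from one in which the improvement is unbounded.

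## V. Discussion and outlook

The five-qubit family and the programmed families differ in how entropy spreads through the tree. In the former it is copied into every branch and eventually overcomes any fixed bias. In the latter it can accumulate along a single branch, with no computable rate of convergence.

Our seeds are large and are found by exhaustive search. We do not require them to be CSS or to have sparse checks. All statements take $t\to0$ before $\ell\to\infty$ and make no claim about thresholds.

We have not proved undecidability for $b=1$, the register size used in Ref. [6]. Equation (3) then has only three coordinates, too few for our simulation. Sec. S7 shows that they still suffice to iterate any continuous rational piecewise affine map of an interval. At a fixed nondepolarizing direction, an algorithm for "$r_\ell\ge1$ for all $\ell\ge1$" on one-qubit seeds would thus decide reachability for these maps, a problem for which no algorithm is known [18,19].

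---

# Supplemental Material

Sec. S1 recalls the leading-order criterion, and Sec. S2 treats the five-qubit family. Secs. S3 and S4 construct the programmable seeds. Secs. S5 and S6 prove the results for pair seeds, and Sec. S7 treats one-qubit seeds.

## S1. Definitions and the leading-order criterion

Pauli operators are taken modulo phase. A *centralizer element* commutes with all stabilizers, and its *label* is its logical action. Write $\mu(E)=x^{n_X(E)}y^{n_Y(E)}z^{n_Z(E)}$, where $n_X,n_Y,n_Z$ count the single-qubit factors of $E$.

**Definition 1 (Fiber, peak and mass).** The *fiber* of a syndrome is the set of its minimum-weight errors. The *peak* and *mass* of a logical class are the maximum and the sum of $\mu$ over its members in the fiber. Both are zero if it has none.

**Lemma 2 (Leading-order criterion [6]).**

1. For small $t$, the MP winners are the classes of largest peak. The MLD winners maximize, in lexicographic order, the sums of $\mu$ at successive weights. In particular they have largest mass.
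2. A split requires a fiber that meets at least two classes and has at least two members in one class.
3. Let $d=2h$. The two halves of any weight-$d$ logical lie in one fiber. Both decoders have $P_{\rm fail}=At^h+O(t^{h+1})$, where $A>0$ is the total mass of the rejected classes in all fibers of weight $h$. If $r\ge1$, then $\Gamma=1$.

*Proof.* The probability of $E$ is proportional to $(t/(1-t))^{\operatorname{wt}E}\mu(E)$, which gives part 1. If the fiber meets only one class, or if every mass equals the corresponding peak, then every MLD winner is an MP winner. This gives part 2.

Two errors with the same syndrome in different classes have weights summing to at least $2h$. Hence no error lighter than $h$ shares the syndrome of the two halves. Likewise, a rejected error has weight at least $h$, with equality only in a fiber of weight $h$. This gives the expansion, and the two halves show that $A>0$. If $r\ge1$, best-tie MP selects an MLD winner in every such fiber. ∎

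Conjugating all physical and logical qubits of a seed by the same single-qubit Clifford permutes the roles of $x,y,z$. When constructing seeds for a fixed nondepolarizing direction, we may therefore assume $x\ne z$, that is, $\theta>1$.

## S2. Five-qubit family: complete limiting phase diagram

The stabilizer is generated by the cyclic shifts of $XZZXI$, and $\overline P=P^{\otimes5}$. Let $\omega$ apply $X\to Y\to Z\to X$ to every qubit. It preserves the stabilizer of each $Q_\ell$ and permutes the labels in the same way. Here $d_\ell=3^\ell$.

**Theorem 3 (Five-qubit onset).** For every nondepolarizing direction, $r_\ell=0$ for all sufficiently large $\ell$. For the depolarizing direction there is no split.

*Proof.* For depolarizing noise all classes meeting a fiber have equal peaks, so there is no split [6]. Otherwise the symmetry $\omega$ lets us assume $\theta>1$.

*Step 1: one block.* The weight-three representatives of $\overline X$ are the cyclic shifts of $IYYIX$ and $ZIIZX$. Those of $\overline Y$ and $\overline Z$ follow by applying $\omega$.

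Fix an error $\sigma\in\{X,Y,Z\}$ on the first qubit, and consider $\sigma U$ with $U$ a centralizer element of label $P$. For $P=I$ the unique lightest such error is $\sigma$. For $P\ne I$ the minimum weight is two. It is attained by the two weight-three operators $U$ that begin with $\sigma$.

Let $\pi$ be the larger value of $\mu$ on these two errors, divided by $\mu(\sigma)$. Let $\rho$ be the sum of the two values divided by the larger one. Then

$$(\pi,\rho)=\begin{cases}(\mu(P),\,2),&\sigma\ne P,\\ (\max(x,z)^2/y,\ 1+1/\theta),&\sigma=P=Y.\end{cases}\tag{S1}$$

*Step 2: the outer logical.* View $Q_\ell$ as $Q_{\ell-1}$ with each qubit encoded once more, and put $D=3^{\ell-1}\ge9$. Choose a weight-$D$ logical $L$ of $Q_{\ell-1}$ by repeatedly using representatives of compositions $X\to XYY$, $Y\to YZZ$, $Z\to ZXX$. The number of occurrences of each letter in $L$ tends to infinity with $\ell$.

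The only centralizer elements supported in $\operatorname{supp}L$ are $I,L,\omega L,\omega^2L$. Indeed, multiplying any such element by a suitable one of these four cancels a site. The product has weight below $D$, so it is a stabilizer $V$. If $V\ne I$, one of $V,\omega V,\omega^2V$ cancels a site of $L$, contradicting minimality.

*Step 3: the fiber.* As in Ref. [6], we use two halves that overlap on one site. Partition $\operatorname{supp}L$ into a site $o$ and sets $S,T$ of size $(D-1)/2$. Let $E$ equal $L$ on $S$, $\omega L$ at $o$, and the identity elsewhere. Put $F=EL$. Both have weight $(D+1)/2$.

Place a single-qubit error $\sigma_i$ in each block $i\in\operatorname{supp}L$, multiply by the encoded $E$, and take the syndrome. The compatible errors have block labels $G$, relative to the $\sigma_i$, such that $GE$ centralizes $Q_{\ell-1}$. By Step 1, the least physical weight for a given $G$ is

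$$D+\operatorname{wt}G+2\,|\operatorname{supp}G\setminus\operatorname{supp}L|.$$

For $G=E,F$ this equals $h=(3D+1)/2$. Every $G$ differs in class from $E$ or from $F$, so $\operatorname{wt}G\ge(D-1)/2$. Physical weight at most $h$ therefore forces $\operatorname{supp}G\subseteq\operatorname{supp}L$. By Step 2, the only other candidates are $E\,\omega L$ and $E\,\omega^2L$, and their weights are at least $D-1>(D+1)/2$. The fiber thus has weight $h$ and meets exactly the classes of $E$ and $F$.

*Step 4: opposite winners.* Take $\sigma_i=Y$ at $k$ sites of $T$ where $L_i=Y$, and take $\sigma_i\ne L_i$ elsewhere. Block $o$ contributes a factor between $1$ and $2$ to each mass-to-peak ratio. By Eq. (S1), that ratio for $E$, divided by the one for $F$, is at least

$$\frac12\left(\frac{2}{1+1/\theta}\right)^k .$$

Fix $k$, independently of $\ell$, so that this exceeds $\theta$.

Apart from a bounded factor from block $o$, the ratio of the peak of $F$ to that of $E$ is $\prod_T\pi_i/\prod_S\pi_i$. Start with a partition that divides each letter evenly to within one. The logarithm of the peak ratio is then bounded independently of $\ell$. Exchanging an $X$ site and a $Z$ site between $S$ and $T$ multiplies it by $\theta$ or $1/\theta$, as we choose, and leaves the mass-to-peak ratios unchanged. For large $\ell$ there are enough sites to bring the peak ratio into $(1,\theta]$. Then $F$ has the larger peak and $E$ the larger mass. ∎

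## S3. Seed realization and half-distance fibers

Let $\mathcal A$ be a set of nonidentity Paulis on one register, called *letters*. Assume that it generates the register's Pauli group and contains $X_1$ and $Z_1$, the operators $X$ and $Z$ on the first qubit.

A *rule list* consists of pairs $(P_i,a_i)$, $i=1,\dots,N$, with repetitions allowed. Here $P_i\in\mathcal A$, and $a_i$ is a linear form with nonnegative integer coefficients in the variables $w(P)$, $P\in\mathcal A$. We require that every letter occurs among the $P_i$, and that all coefficients of $w(X_1)$ and $w(Z_1)$ are at least $N$. Define

$$v_0(P)=\operatorname{wt}P,\qquad v_{\ell+1}(P)=\min_{i:P_i=P}a_i(v_\ell),\qquad D_\ell=\min_{P\in\mathcal A}v_\ell(P).$$

A rule is *active* at step $\ell$ if it attains its minimum. The list is *balanced* if, for all $i$ and $\ell\ge0$,

$$a_i(v_\ell)\le1.6\,D_{\ell+1},\qquad D_{\ell+1}\ge200N D_\ell.\tag{S2}$$

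Since $b\le2$, a balanced list has $v_\ell(P)\le2D_\ell$ for all $\ell\ge0$.

**Lemma 4 (Seed realization).** From a balanced rule list one can compute a seed with centralizer elements $U_1,\dots,U_N$ such that:

1. $U_i$ has label $P_i$, and its nonidentity registers carry letters with the multiplicities given by $a_i$. Two of the $U_i$ share at most one register, and they share none if their labels agree.
2. For all $\ell$, $w_\ell=v_\ell$ on $\mathcal A$ and $d_\ell=D_\ell$. Every nonidentity seed centralizer element $U$ other than the $U_i$ has cost $\sum_kw_\ell(U_k)\ge1.98\,d_{\ell+1}$.

*Proof.* *Step 1: planted operators.* For each pair $i<j$ with $P_i,P_j$ anticommuting, create one register on which $U_i=X_1$, $U_j=Z_1$, and the other planted operators are trivial. Complete the letter counts of each $U_i$ on private registers. Every $U_i$ has a private register, so the $U_i$ are independent.

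Regard Paulis as binary symplectic vectors, and let $V$ be the span of the $U_i$. The linear map $U_i\mapsto P_i$ is onto and preserves commutation. Its kernel $V_0$ is therefore orthogonal to $V$. Any complement $H$ of $V_0$ in $V$ is a symplectic copy of the register's Pauli group.

*Step 2: completion.* We use a Gilbert–Varshamov argument [7]. Add idle registers until there are $n$. Choose the stabilizer $\mathcal S$ uniformly among the maximal isotropic subspaces of $H^\perp$ that contain $V_0$. Its centralizer is $\mathcal S\oplus H$, and $H$ supplies the logical operators. Part 1 holds for every choice.

If $U\notin V$, its component $U'$ in $H^\perp$ lies outside $V_0$. The operator $U$ centralizes $\mathcal S$ exactly when $U'\in\mathcal S$. This is impossible unless $U'\perp V_0$. In that case, symplectic transitivity gives probability $1/(2^\nu+1)$, where $\nu=b(n-1)-\dim V_0$.

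Put $W=4\max_i\|a_i\|_1$. Only $O(n^W)$ operators occupy at most $W$ registers. For large $n$, some $\mathcal S$ therefore has no such centralizer element outside $V$. Exhaustive search finds one.

*Step 3: weights.* Suppose $w_\ell=v_\ell$ on $\mathcal A$ and $d_\ell=D_\ell$, as holds for $\ell=0$. The cost of $U_i$ is $a_i(v_\ell)\in[D_{\ell+1},1.6D_{\ell+1}]$. Its shared registers account for at most $2ND_\ell\le D_{\ell+1}/100$.

A product of two or more planted operators retains their private registers, so it costs at least $1.98D_{\ell+1}$. A centralizer element outside $V$ costs at least $WD_\ell\ge2D_{\ell+1}$. Equation (3) completes the induction. ∎

The minimum representatives of a letter in $Q_\ell$ are now described by trees. The root has level $\ell$. A node of level $j\ge1$ selects a rule for its label that is active at step $j-1$. Its children are the occupied registers of the corresponding $U_i$, labeled by their letters. We identify a node with the set of occupied physical qubits below it.

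Let $\rho_j(P)$ be the sum of $\mu$ over the minimum representatives of $P$ in $Q_j$, divided by its largest term. For a subset $S$ of the support of a given representative, let $\rho(S)$ be the product of these factors over the maximal nodes contained in $S$.

**Lemma 5 (Half-distance fibers).** For a seed from Lemma 4, let $\ell\ge1$ and $d_\ell=2h$. Every weight-$h$ fiber that meets more than one class contains the restrictions $L_S,L_T$ of a minimum logical $L$ to complementary halves of its support. It meets exactly two classes.

The members in the class of $L_S$ are obtained by independently replacing each maximal node contained in $S$ by any minimum representative of the same label. The mass-to-peak ratio of this class is $\rho(S)$. The same statements hold for $T$.

*Proof.* If $E,F$ lie in different classes, then $L=EF$ has weight at least $2h$, so their supports are disjoint. A member $F'$ of a third class would give a minimum logical $EF'$ with a different label, overlapping $L$ on $h$ qubits. Their root rules share at most one register, so the overlap is at most $2d_{\ell-1}<h$. This is a contradiction.

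The map $E'\mapsto E'F$ is a bijection from the members in the class of $E$ to the minimum representatives $L'$ of the label of $L$ that agree with $L$ on $T$. Proceed from the root downward. At a node that meets $T$, both trees have the same label and occupy a common child register. Planted operators with equal labels are disjoint, so both trees select the same rule there. At a maximal node contained in $S$, the label is fixed and the representative is free. Sums and maxima of $\mu$ factor over these independent choices. ∎

Suppose $\theta>1$ and $n_X(L),n_Y(L),n_Z(L)$ are even. Call $S$ *tilted* if it contains half of the $Y$ sites, one more than half of the sites carrying the less probable of $X$ and $Z$, and one fewer than half of those carrying the other. Then

$$|S|=h,\qquad \mu(L_S)=\sqrt{\mu(L)}/\kappa,\qquad \mu(L_T)=\theta\,\mu(L_S).\tag{S3}$$

**Lemma 6 (Tilted witness).** Suppose in addition that $L$ maximizes $\mu$ among the minimum representatives of its label. If $S$ is tilted and $\rho(S)>\theta\rho(T)$, then $r_\ell=0$.

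*Proof.* By maximality, $L_S$ and $L_T$ attain the peaks of their classes. By Eq. (S3) and Lemma 5, the class of $L_T$ has the larger peak and the class of $L_S$ the larger mass. ∎

## S4. Counter programs on qubit pairs

### Programs and rules

A *program* has finitely many states and two counters, both initially $1$. It runs forever, and each state carries one instruction. The ordinary instructions are increment, decrement, zero test and skip. A zero counter is never decremented. Five output instructions, *double*, *emit*, *copy*, *fork* and *clear*, leave the counters unchanged. Only tests have two successors.

By Minsky's theorem [20], two counters simulate any Turing machine step by step, with its state kept in the finite control. Hence any algorithm that issues output instructions can be compiled into a program that issues them in the same order.

Fix integers $R\ge1$ and $J\ge2$, and put $G=2R$. Number the states by distinct nonnegative multiples of $G$, with initial state $0$. Arrange that at each test the zero successor $\tau_0$ is smaller than the nonzero successor $\tau_1$, by routing the latter through a new skip state with a large number. Let $\tau_{\max}$ be the largest state, and put $K=\tau_{\max}+G+2$.

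Use the seven letters

$$\mathrm{ref}=XI,\quad \mathrm{bias}=ZI,\quad \mathrm{out}=IX,\quad \mathrm{st}=IZ,\quad \mathrm{one}=XX,\quad \mathrm c_1=XZ,\quad \mathrm c_2=ZX,$$

and write $\delta_P=w(P)-w(\mathrm{ref})$. For every state $\tau$ and letter $P$, include the rules

$$M\sum_{P'\ne\mathrm{out}}w(P')+K\bigl(\tau^2\delta_{\rm one}-2\tau\delta_{\rm st}\bigr)+\varphi,\tag{S4}$$

with $\varphi$ as follows.

| Letter | Instruction at $\tau$ | $\varphi$ |
|---|---|---|
| ref | any | $0$ |
| one | any | $\delta_{\rm one}$ |
| $\mathrm c_k$ | increment or decrement counter $k$ | $\delta_{\mathrm c_k}\pm\delta_{\rm one}$, respectively |
| $\mathrm c_k$ | other | $\delta_{\mathrm c_k}$ |
| st | test counter $k$ | two rules: $\tau_0\delta_{\rm one}+K\delta_{\mathrm c_k}$ and $\tau_1\delta_{\rm one}$ |
| st | other, with successor $\tau'$ | $\tau'\delta_{\rm one}$ |
| bias | double | $2\delta_{\rm bias}$ |
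| bias | other | $\delta_{\rm bias}$ |
| out | emit | two rules: $\delta_{\rm out}$ and $\delta_{\rm out}+2\delta_{\rm bias}$ |
| out | copy | $J$ identical rules: $\delta_{\rm out}$ |
| out | fork | $2\delta_{\rm out}$ |
| out | clear | $0$ |
| out | other | $\delta_{\rm out}$ |

Let $N$ be the number of rules. Let $C$ bound the sum of the absolute coefficients of the last two terms of Eq. (S4), in the variables $w(P)$. Neither depends on $M$. Choose an even $M\ge\max(10C,200N,G)$.

**Lemma 7 (Simulation).** The list is balanced. At level $\ell$,

$$\delta_{\rm one}=1,\qquad \delta_{\rm bias}=\delta_{\rm out}=0,$$

while $\delta_{\rm st}$ and $\delta_{\mathrm c_k}$ are the state and counters after $\ell$ instructions. The active rules belong to the current state. All its rules for out are active, and every other letter has exactly one active rule. Each inactive rule exceeds the minimum for its letter by at least $G$.

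*Proof.* The stated differences hold at level $0$. Suppose they hold at level $\ell$, with current state $\sigma$. The middle term of Eq. (S4) equals $K(\tau-\sigma)^2-K\sigma^2$, so a wrong state pays at least $K$ more. Its value of $\varphi$ is below the correct update by at most $\max(2,\tau_{\max})$. Its rules therefore exceed the correct value by at least $G$.

At a test of a counter with value $c$, the two values of $\varphi$ are $\tau_0+Kc$ and $\tau_1$. The first is smaller by at least $G$ if $c=0$, and the second is smaller by at least $G$ if $c\ge1$. Subtracting the active rule for ref now gives the stated differences at level $\ell+1$.

The coefficient of $w(\mathrm{out})$ is $0$, $1$ or $2$, and all others lie in $[0.9M,1.1M]$. Put $\Sigma=\sum_{P\ne\mathrm{out}}v_\ell(P)\ge6D_\ell$. Every coordinate of $v_\ell$ is at most $\Sigma$, so each rule has value in $[0.9M\Sigma,1.1M\Sigma]$. This gives Eq. (S2). ∎

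### Entropy and rigidity

Apply Lemma 4 to this list. All differences are nonnegative, so $d_\ell=w_\ell(\mathrm{ref})=w_\ell(\mathrm{out})$. Also $d_1\ge5M\ge5G$.

The letter out occurs only in its own rules. By induction, every other letter $P$ has a unique minimum representative, whose monomial we denote by $\mu_\ell(P)$. Comparing the active rules for bias and ref gives

$$\mu_\ell(\mathrm{bias})/\mu_\ell(\mathrm{ref})=(z/x)^{e},$$

where $e$ starts at $1$ and is doubled by each double instruction. The two emit rules thus give monomials that differ by the factor $(z/x)^{2e}$. For $\Pi_\ell=\rho_\ell(\mathrm{out})$ we obtain $\Pi_0=1$ and

$$\Pi_{\ell+1}=\begin{cases}(1+\theta^{-e})\,\Pi_\ell&\text{emit},\\ J\,\Pi_\ell&\text{copy},\\ \Pi_\ell^2&\text{fork},\\ 1&\text{clear},\\ \Pi_\ell&\text{otherwise.}\end{cases}\tag{S5}$$

For $\ell\ge1$, every minimum representative $L$ of out satisfies

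$$n_Y(L)=0,\qquad n_X(L),n_Z(L)\text{ are even},\qquad n_X(L),n_Z(L)\ge d_\ell/14.\tag{S6}$$

The first claim holds because no letter contains $Y$. For the second, the rules for ref have even coefficients. The counts for out agree with those for ref at level $0$, and every $\varphi$ for out preserves this agreement modulo two. For the third, a level-one node has weight at most $2(6M+C)\le12.2M$ and contains at least $0.9M$ copies of each of $XI$ and $ZI$.

**Proposition 8 (Rigidity of a programmed seed).** For $\ell\ge1$:

1. If $1<\theta<\Pi_{\ell-1}$ and the instruction at step $\ell-1$ is not clear, then $r_\ell=0$.
2. If $\theta=1$ or $\Pi_\ell<\theta$, then $r_\ell\ge1$.
3. If $\Pi_\ell=1$, then $r_\ell\ge R$.

*Proof.* *Part 1.* Let $L$ maximize $\mu$ among the minimum representatives of out. Its root has one or two children labeled out, of total weight at most $d_\ell/100$. Since $d_\ell/28-1\ge d_\ell/100$, Eq. (S6) gives a tilted set $S$ that contains them. Then $\rho(S)\ge\Pi_{\ell-1}>\theta$. No node labeled out is contained in $T$, so $\rho(T)=1$. Lemma 6 applies.

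*Part 2.* Consider a two-class fiber from Lemma 5. If the label of $L$ is not out, each class has one member and there is no split.

Otherwise, any two errors from opposite classes are complementary halves of a minimum representative of out. By Eq. (S6), the ratio of their monomials is an integer power of $\theta$. If the peaks are equal, both classes are MP winners and there is no split. This is always the case when $\theta=1$.

If the peaks differ, their ratio is at least $\theta$. By Eq. (S5), the factor of any node is at least the product of the factors of its children. Hence $\rho(S),\rho(T)\le\Pi_\ell<\theta$, and the class with the larger peak also has the larger mass.

*Part 3.* We first show that a centralizer element with label $P\in\mathcal A\cup\{I\}$ and weight below $w_\ell(P)+G$ has weight exactly $w_\ell(P)$. This is trivial at level $0$. At a higher level, Lemmas 4 and 7, together with $0.38\,d_\ell\ge G$, force its top pattern to be an active $U_i$, or the identity if $P=I$. Each block then has a label in $\mathcal A\cup\{I\}$ and excess weight below $G$. Induction proves the claim.

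Suppose a split occurs at weight below $d_\ell/2+R$. By Lemma 2, its fiber contains distinct equivalent errors $E_1,E_2$ and an inequivalent error $F$. The distinct logicals $E_1F$ and $E_2F$ have the same label and weights below $d_\ell+G$. That label lies in $\mathcal A$ by Lemma 4, so both are minimum representatives. But $\Pi_\ell=1$ means that every letter has only one. ∎

## S5. Exact characterization of critical biases

**Theorem 9 (Critical bias).** For every left-computable $\kappa_*>1$ there is a pair seed satisfying Eq. (6). Conversely, if a seed has $r_\ell=0$ for some depth and direction and its critical bias is finite, then that bias is left-computable.

*Proof.* Choose a computable sequence of rationals $1<\theta_1<\theta_2<\cdots$ converging to $\kappa_*^2$. The only output instructions will be double and emit. Let $\Pi(\theta)$ be the product of $1+\theta^{-e}$ over the emissions so far. It is nonincreasing in $\theta$, and the program can evaluate it exactly at rational arguments. Stage $i=1,2,\dots$ consists of two finite loops:

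1. Double until $1+\theta_{i+1}^{-e}<\theta_{i+1}/\theta_i$.
2. Emit as long as $\Pi(\theta_{i+1})\le\theta_i$.

Throughout stage $i$ we have $\Pi(\theta_{i+1})<\theta_{i+1}$. This holds at the start of stage $1$, where $\Pi=1$. It holds at the start of each later stage by monotonicity in $\theta$. Every emission preserves it by the choice of $e$.

If $\theta\ge\kappa_*^2$, it follows that $\Pi_\ell<\theta$ at every depth. Proposition 8 gives $r_\ell\ge1$, as it also does for $\theta=1$.

If $1<\theta<\kappa_*^2$, choose $i$ with $\theta\le\theta_i$. From the end of stage $i$ onward, $\Pi(\theta)\ge\Pi(\theta_{i+1})>\theta_i\ge\theta$. Proposition 8 gives $r_\ell=0$ for all large $\ell$.

For the converse, fix $\ell$. By Lemma 2, the condition $r_\ell=0$ is a computable Boolean combination of integer polynomial inequalities in $x,y,z$. The first-order theory of the real field is decidable [21]. For rational $q$, one can therefore decide whether some direction has $\kappa>q$ and $r_\ell=0$. Running through all pairs $(q,\ell)$ enumerates the rationals below $\kappa_c$. ∎

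## S6. Undecidability and the operational gain

**Theorem 10 (Halting constructions).** Fix a nondepolarizing direction and $R\ge1$. From a Turing machine one can compute pair seeds A and B with the properties in Table I.

*Proof.* Assume $\theta>1$, as permitted by Sec. S1.

*Seed A.* Fix an integer $J>\theta$. The program executes copy and then simulates the machine. If the machine halts, it executes clear and skips forever. Without halting, $\Pi_\ell=J$ for $\ell\ge1$, so $r_\ell=0$ for $\ell\ge2$. After clear, $\Pi_\ell=1$, so $r_\ell\ge R$.

*Seed B.* Take $J=2$. The program simulates the machine. If the machine halts, it executes copy once and then enters a fork state that loops to itself. Without halting, $\Pi_\ell=1$ always, so $r_\ell\ge R$ and $\Gamma_\ell=1$.

Suppose the machine halts, with copy executed at step $j-1$. Then $\Pi_\ell\to\infty$, so $r_\ell=0$ for large $\ell$. It remains to bound the gain. Below, $c_1,c_2$ are positive constants independent of $\ell$.

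*Step 1: counting fibers.* Put $d=d_\ell$, $u=d_j$, $B=2^{\ell-j}$ and $\mu_*=\mu_\ell(\mathrm{ref})$. A minimum representative of out has $B$ level-$j$ nodes labeled out, which we call *cells*. It is determined by a binary choice in each cell. The two choices have equal compositions, so we identify their supports by a bijection that preserves single-qubit Paulis. All $2^B$ representatives then have a common set of $d$ positions and the common monomial $\mu_*$.

Let $S$ contain half of the positions, with complement $T$. Let $n_+$ and $n_-$ count the cells contained in $S$ and in $T$. By Lemma 5, $S$ accounts for exactly $2^{B-n_+-n_-}$ fibers with an ordering of their two classes. Their masses are $2^{n_+}\mu(L_S)$ and $2^{n_-}\mu(L_T)$.

*Step 2: MLD.* MLD rejects the smaller mass, which is at most the geometric mean of the two. Summing over all subsets $S$, the label out contributes at most

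$$\sqrt{\mu_*}\,2^B\sum_S2^{-(n_++n_-)/2}=\sqrt{\mu_*}\,2^d(2\beta)^B,\qquad \beta=1-(2-\sqrt2)\,2^{-u}.$$

Any other letter $P$ of weight $d$ contributes at most $2^d\sqrt{\mu_\ell(P)}$. In the final loop, the rule table shows that $\mu_\ell(P)/\mu_*$ is eventually constant. Since $2\beta\ge1$,

$$A^{\rm MLD}\le c_1\sqrt{\mu_*}\,2^d(2\beta)^B.\tag{S7}$$

*Step 3: MP.* For tilted $S$, MP must reject the class of $L_S$, whatever its tie rule. The complement of a tilted set is not tilted, so no fiber is counted twice in

$$A^{\rm MP}\ge\kappa^{-1}\sqrt{\mu_*}\,2^B\sum_{S\text{ tilted}}2^{-n_-}.$$

Fix $S$ arbitrarily on the $uB$ cell positions. Its tilted completions number $\binom ak\binom{a'}{k'}$, where $a,a'$ count the remaining $X$ and $Z$ positions. Here

$$a+a'=d-uB,\qquad a,a'\ge d/14-uB,\qquad |k-a/2|,\ |k'-a'/2|\le uB+1.$$

Since $d\ge200^\ell$ and $uB=O(2^\ell)$, the offsets are $o(\sqrt d)$. Stirling's formula gives at least a constant times $2^{d-uB}/d$ completions for large $\ell$. The sum of $2^{-n_-}$ over the choices inside the cells is $(2^u-\tfrac12)^B$. Hence

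$$A^{\rm MP}\ge c_2\sqrt{\mu_*}\,2^d(2\alpha)^B/d,\qquad \alpha=1-\tfrac12\,2^{-u}.\tag{S8}$$

Because $\tfrac12<2-\sqrt2$, we have $\alpha>\beta$. Equations (S7) and (S8) give

$$\log\Gamma_\ell\ge2^{\ell-j}\log(\alpha/\beta)-O(\ell),$$

which proves the last entry of Table I. ∎

## S7. One-qubit seeds: reduction from interval maps

The *continuous interval reachability problem* has as input a continuous piecewise affine self-map $f$ of an interval, with finitely many pieces and rational data, and two rational points. It asks whether the orbit of the first point contains the second.

**Theorem 11 (One-qubit seeds).** Fix a nondepolarizing direction. An algorithm that decides, for seeds with $b=1$, whether $r_\ell\ge1$ for all $\ell\ge1$ yields an algorithm for continuous interval reachability.

*Proof.* *Step 1: hitting a finite set.* Let $\mathcal B$ consist of the breakpoints and the target. It suffices to decide whether an orbit meets $\mathcal B$. If it does, iterate to the first meeting. Stop if this is the target or a point of $\mathcal B$ met before, and otherwise ask again from its image. At most $|\mathcal B|+1$ queries are needed.

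*Step 2: the rules.* Translate the initial point to $0$, and extend the outer pieces of $f$ to the real line. The set $\mathcal B$ cuts the line into closed intervals $I_i$. Let $f_i$ and $\psi_i$ be the affine pieces on $I_i$ of $f$ and of $\psi(\xi)=-\sum_{s\in\mathcal B}|\xi-s|$. Take $\mathcal A=\{X,Y,Z\}$ and put

$$p=w(Y)-w(X),\qquad q=3w(X)-2w(Z),\qquad \Sigma=w(X)+w(Y)+w(Z).$$

For an affine function $\phi(\xi)=a\xi+a'$, write $\hat\phi=ap+a'q$. For each $i$ use the rules

$$\begin{aligned}X:&\quad 2M\Sigma+2K\hat\psi_i+\Lambda q,\\ Y:&\quad 2M\Sigma+2K\hat\psi_i+\Lambda q+\Lambda\hat f_i,\\ Z:&\quad 3M\Sigma+3K\hat\psi_i+\Lambda q.\end{aligned}$$

Choose positive integers $\Lambda,K,M$, in this order, so that all coefficients are even integers. Take $K$ large enough that the slope of $2K\psi+\Lambda f$ strictly decreases at every point of $\mathcal B$. Take $M\ge\max(13C,200N)$, where $N$ counts the rules and $C$ bounds the absolute coefficient sum of the terms without $M$. All coefficients are then at least $N$, and every rule has value in $[(2M-C)\Sigma,(3M+C)\Sigma]$. The list is therefore balanced.

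The functions $\psi$ and $2K\psi+\Lambda f$ are continuous and concave, with a strict kink at each point of $\mathcal B$. For $q>0$, the rules of index $i$ are thus active exactly when $p/q\in I_i$. One step gives

$$(p,q)\mapsto\bigl(\Lambda q\,f(p/q),\ \Lambda q\bigr).$$

Initially $(p,q)=(0,1)$, so $p/q$ follows the orbit of $0$. Apply Lemma 4. All distances $d_\ell$ with $\ell\ge1$ are even.

*Step 3: the onset.* If the orbit avoids $\mathcal B$, all minimum representatives are unique. Lemmas 2 and 5 give $r_\ell\ge1$ for all $\ell\ge1$.

If the orbit meets $\mathcal B$ at step $j-1$, then $\rho_j(P)>1$ for all three letters. Assume $\theta>1$, and fix $k$ with $\min_P\rho_j(P)^k>\theta$. For large $\ell$, let $L$ maximize $\mu$ among the minimum logicals of $Q_\ell$. Put into $S$ a set of $k$ level-$j$ nodes with distinct parents. Divide every level-one node outside them evenly between $S$ and $T$, letter by letter.

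A number of single-qubit transfers that is bounded independently of $\ell$ now makes $S$ tilted. Perform them in distinct divided nodes, so that each of these still meets both sets. Then $\rho(T)=1$ and $\rho(S)>\theta$, and Lemma 6 gives $r_\ell=0$. Thus $r_\ell\ge1$ for all $\ell\ge1$ exactly when the orbit avoids $\mathcal B$. ∎
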